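# Uniform limit theorems for moment integrated functional depths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample $J$th order $k$th moment integrated depth, for finite $k$, as a process indexed by functions. For an arbitrary distribution on $L^2([0,1])$, we obtain its finite-dimensional limits, the limit law of its uniform error, and the exact constant in its law of the iterated logarithm. We also characterize the classes of functions on which it converges weakly. On the whole of $L^2([0,1])$, the order $J$ is decisive. For $J=1$, weak convergence fails whenever the marginals are continuous. For $J\ge2$, it holds with a Gaussian limit for a Baire generic distribution, and for almost all weights in certain countable Gaussian mixtures, although not for all distributions.

*Keywords:* data depth; functional central limit theorem; functional data; genericity; law of the iterated logarithm

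## 1. Introduction

This paper concerns the behaviour of a sample functional depth at all functions simultaneously. Ranking, trimming and classification evaluate a depth at many curves, often chosen after seeing the data. A limit theorem at one fixed curve does not cover such uses.

Integrated depths go back to Fraiman and Muniz [6]. Nagy, Helander, Van Bever, Viitasaari and Ilmonen [13] introduced the depth $FD_J^k$, a $k$th power mean of halfspace depths computed at $J$ time points. For $1\le|k|<\infty$, they showed that its uniform sampling error is $O_P(n^{-1/2})$ and bounded it at the iterated logarithm scale. Their Theorem 3 gives the limit law at one fixed function, provided that the $J$-dimensional marginals give no mass to hyperplanes. That theorem is the closest earlier result, and it is the one we improve. A pointwise theorem for an integrated simplicial depth is due to Cuevas and Fraiman [3].

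Uniform asymptotics have been developed for other functional depths, such as the half-region depth (Kuelbs and Zinn [8]) and kernel mean depths (Wynne and Nagy [17]). For the halfspace depth in finite dimensions, Massé [11] showed that the depth process need not converge weakly, and found index sets on which it does. Molchanov and Nagy [12] recently obtained pointwise limits for a related depth. These pointwise results reflect the directional differentiability of an infimum (Römisch [15], Cárcamo, Cuevas and Rodríguez [2]). Firpo, Galvao and Parker [5] observed that the supremum norm of an estimated value function can converge in law even when the function does not. Their results require the underlying process to converge in the uniform norm. Here that requirement already fails for Brownian motion (Kuelbs, Kurtz and Zinn [7]).

We keep $1\le|k|<\infty$ throughout. Theorems 1–3 hold for every distribution on $L^2([0,1])$. They replace the rate in [13] by a limit law and the iterated logarithm bound by an equality. They also remove the smoothness assumption and determine exactly when the pointwise limit theorem is uniform.

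Our principal result is Theorem 4. For $J\ge2$ and a generic distribution, the depth process converges weakly to a centred Gaussian process *on the entire space* $L^2([0,1])$. For $J=1$ with continuous marginals, it has no tight limit there. To our knowledge, this is the first functional central limit theorem on the whole space for an integrated halfspace depth.

Section 2 explains the obstacle to uniformity through an example. Section 3 treats arbitrary distributions, Section 4 treats convergence on the whole space, and Section 5 lists open questions. The proofs of the theorems are in the Appendix.

## 2. Motivating example

Let the data be Brownian paths, take $J=k=1$, and put $x_c(t)=c\sqrt t$. At any fixed $c>0$, the error of the sample depth, multiplied by $\sqrt n$, is asymptotically centred normal.

Now replace $c$ by $c/\sqrt n$. At time $t$, the sample depth is almost surely $1/2-|F_n-1/2|$, where $nF_n$ is binomial with success probability $\Phi(c/\sqrt n)$ and $\Phi$ is the standard normal distribution function. The mean of the rescaled error therefore tends to
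$$a-\mathbb E|a+\xi/2|<0,\qquad a=c/\sqrt{2\pi},\quad \xi\sim N(0,1).$$
The normal approximation is not uniform, because near the median two very different half-lines have almost the same mass.

Such ties also occur in $\mathbb R^J$. For a positive continuous density, the minimal halfspaces at a deepest point cover the space (see Laketa and Nagy [9]). What matters for $FD_J^k$, however, is whether *one function* can meet ties at a positive proportion of the time vectors. On a grid of $m$ times, a function has $m$ free values, whereas there are $\binom mJ$ marginals. If each tie costs one equation, only a vanishing proportion of ties is attainable when $J\ge2$. Theorem 4 makes this heuristic count rigorous.

## 3. Limit theory for arbitrary distributions

Write $L^2=L^2([0,1])$ and $T=[0,1]^J$, and let $\lambda$ be Lebesgue measure. We identify $x\in L^2$ with the limit of its dyadic averages, taken as $0$ where no finite limit exists. Then $(s,x)\mapsto x(s)$ is Borel. For $t\in T$, put $x(t)=(x(t_1),\dots,x(t_J))$. Let $X,X_1,X_2,\dots$ be independent with law $P\in\mathcal P(L^2)$. The law of $X(t)$ is $P_t$, and the empirical versions of $P$ and $P_t$ are $P_n$ and $P_{n,t}$.

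Let $\mathcal H$ be the countable family of closed halfspaces in $\mathbb R^J$ with rational coefficients. Every closed halfspace is a pointwise limit of members of $\mathcal H$: move its boundary outwards by about $1/j$ and change its normal by at most $1/j^2$. Hence the halfspace depth is
$$D(y;Q)=\inf\{Q(H):y\in H\in\mathcal H\}.$$
The depth of [13] and its sample process are
$$FD_J^k(x;P)=\Big(\int_T\big(D(x(t);P_t)+\tfrac12\big)^k\,dt\Big)^{1/k}-\tfrac12,\qquad Z_n(x)=\sqrt n\big(FD_J^k(x;P_n)-FD_J^k(x;P)\big).$$
Weak convergence is meant in the sense of Hoffmann-Jørgensen [16].

A halfspace $H[y,u]=\{z:u\cdot z\ge u\cdot y\}$ is *minimal* at $y$ if its mass equals the depth of $y$. Minimal halfspaces need not exist (see Pokorný, Laketa and Nagy [14]), so we work with nearly minimal ones.

**Definition 1.** Equip the Borel sets of $\mathbb R^J$, modulo $P_t$-null sets, with the metric $\rho_t(A,A')=P_t(A\triangle A')$. For $\delta>0$, let
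$$V_\delta(t,y)=\{H\in\mathcal H:\ y\in H,\ P_t(H)<D(y;P_t)+\delta\},\qquad V_0(t,y)=\bigcap_{\delta>0}\overline{V_\delta(t,y)},$$
$$e_\delta(t,y)=\sup_{H\in V_\delta(t,y)}\rho_t\big(H,V_0(t,y)\big).$$

The metric is complete and $\mathcal H$ is totally bounded. Thus $V_0$ is nonempty and compact, and its members have mass $D(y;P_t)$. Compactness also gives $\rho_t(H,V_0)=\lim_{\eta\downarrow0}\rho_t(H,V_\eta)$, so $e_\delta$ is Borel.

Let $G$ be a jointly measurable centred Gaussian process on $T\times\mathcal H$ with the covariance of the indicators $\mathbb I[X(t)\in H]$. For each $t$, the path $G(t,\cdot)$ almost surely extends continuously to the closure of $\mathcal H$. Set
$$w(x,t)=\Big(\frac{D(x(t);P_t)+1/2}{FD_J^k(x;P)+1/2}\Big)^{k-1},\qquad Y_\delta(x)=\int_Tw(x,t)\inf_{H\in V_\delta(t,x(t))}G(t,H)\,dt,$$
$$Z(x)=\lim_{\delta\downarrow0}Y_\delta(x)=\int_Tw(x,t)\min_{M\in V_0(t,x(t))}G(t,M)\,dt.$$

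In Theorems 1–3, $P\in\mathcal P(L^2)$, $J\ge1$, $1\le|k|<\infty$ and the nonempty class $\mathcal X\subset L^2$ are arbitrary.

### 3.1. The uniform sampling error

The uniform error always has a limit law.

**Theorem 1.** *As $n\to\infty$,*
$$\sup_{x\in\mathcal X}|Z_n(x)|\ \xrightarrow{\mathcal D}\ \max\Big\{\sup_{x\in\mathcal X}Z(x),\ -\lim_{\delta\downarrow0}\inf_{x\in\mathcal X}Y_\delta(x)\Big\}.$$

To describe its almost sure size, define
$$\sigma^2(\mathcal X)=\lim_{\delta\downarrow0}\ \sup\ \operatorname{Var}\Big(\int_Tw(x,t)\,\mathbb I[X(t)\in H_t]\,dt\Big),$$
where the supremum is over $x\in\mathcal X$ and measurable selections $H_t\in V_\delta(t,x(t))$.

**Theorem 2.** *Almost surely,*
$$\limsup_{n\to\infty}\sqrt{\frac{2n}{\log\log n}}\ \sup_{x\in\mathcal X}\big|FD_J^k(x;P_n)-FD_J^k(x;P)\big|=2\sigma(\mathcal X).$$
*Moreover, $2\sigma(\mathcal X)\le1$ for $k\ge1$, and $2\sigma(\mathcal X)\le\sqrt3$ for $k\le-1$.*

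Theorem 2 of [13] gives the upper bounds $1$ and $9$, respectively.

For Brownian motion with $J=k=1$ and $\mathcal X=L^2$, the constant is $1/\sqrt2$. Indeed, for standard normal variables with correlation $\varrho\ge0$, the covariance of two half-line indicators is $\pm\int_0^\varrho\phi_r(a,b)\,dr$. Here $a,b$ are the endpoints and $\phi_r$ is the bivariate normal density with correlation $r$. The variance above is therefore largest for $x=0$ and $H_t=(-\infty,0]$, where the arcsine law gives $1/8$.

### 3.2. Weak convergence of the depth process

Consider the following two conditions, neither of which involves $k$:
$$\lim_{\delta\downarrow0}\sup_{x\in\mathcal X}\int_Te_\delta(t,x(t))\,dt=0,\tag{U}$$
$$\lim_{\delta\downarrow0}\sup_{x\in\mathcal X}\int_T\operatorname{diam}V_\delta(t,x(t))\,dt=0.\tag{D}$$

**Theorem 3.**

(a) *The finite-dimensional distributions of $Z_n$ converge to those of $Z$.*

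(b) *$Z_n$ converges weakly in $\ell^\infty(\mathcal X)$ to a tight limit if and only if* (U) *holds. The limit is then $Z$.*

(c) *$Z_n$ converges weakly in $\ell^\infty(\mathcal X)$ to a tight centred Gaussian process if and only if* (D) *holds. In that case, for each $x\in\mathcal X$, the set $V_0(t,x(t))$ has one element $M_{x,t}$ for almost all $t$, and the limit has the covariance of*
$$F_x=\int_Tw(x,t)\,\mathbb I[X(t)\in M_{x,t}]\,dt.$$

The assumption of [13] is
$$P_t\text{ gives no mass to hyperplanes, for almost all }t\in T.\tag{S}$$
It is stated there for all $t$, but time vectors with repeated coordinates must be excluded. Under (S), the set $V_0$ consists of the minimal halfspaces (Lemma 3 below). Thus part (a) contains Theorem 3 of [13].

## 4. The depth process on the whole space

We now take $\mathcal X=L^2$. Our smooth examples are built from three ingredients:

- a centred Gaussian process $W$ with continuous paths, such that $W(t)$ has a nonsingular covariance matrix $\Sigma_t$ for almost all $t\in T$;
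- a sequence $\mu_1,\mu_2,\dots$ that is dense in a ball $\{\mu\in C[0,1]:\|\mu\|_\infty\le r\}$, where $r>0$;
- independent nonnegative random variables $\theta_1,\theta_2,\dots$ with Lebesgue densities, such that $\sum_l\theta_l<\infty$ almost surely.

For a realization $\theta$ of the weights, put
$$P^\theta=\frac{\sum_l\theta_l\,\operatorname{Law}(W+\mu_l)}{\sum_l\theta_l}.$$
The weights are fixed before the sample is drawn.

**Theorem 4.** *The following statements hold for all $1\le|k|<\infty$.*

(a) *If $J=1$ and $P$ satisfies* (S), *then $Z_n$ has no tight weak limit in $\ell^\infty(L^2)$. The same holds for any $J$ if, for some $\mu\in L^2$ and almost all $t$, $P_t$ is a nondegenerate normal law with mean $\mu(t)$.*

(b) *Let $J\ge2$. For almost every $\theta$, the law $P^\theta$ satisfies* (D) *with $\mathcal X=L^2$. Consequently, $Z_n$ converges weakly in $\ell^\infty(L^2)$ to a tight centred Gaussian process.*

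(c) *There is a dense $G_\delta$ subset of $\mathcal P(L^2)$, for the weak topology, whose members satisfy* (S) *for every $J$ and have the following property. The process $Z_n$ converges weakly in $\ell^\infty(L^2)$ to a tight centred Gaussian process for every $J\ge2$, and has no tight weak limit for $J=1$.*

In part (b), the sample depth is asymptotically normal at every function, including any deepest one. This happens although almost every marginal $P_t$ has points with several minimal halfspaces. Part (a) shows that exceptional distributions exist for every $J$.

## 5. Discussion and open questions

Orders $J\ge2$ were proposed in [13] to capture the shape of curves. Theorem 4 shows that, generically, they also make the sampling error asymptotically Gaussian, uniformly over all curves.

Our results give no rate for the distributional approximation, and they do not cover $k=\pm\infty$. Theorem 4(b) does not decide (D) for a prescribed sequence of weights. It would be useful to know how the accuracy of the Gaussian approximation deteriorates as $P$ approaches one of the exceptional laws in Theorem 4(a).

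## Appendix

### A.1. Auxiliary results

For $g:T\times\mathcal H\to\mathbb R$, measurable in $t$, write
$$N_t(g)=\sup_H|g(t,H)|,\qquad \|g\|=\int_TN_t(g)\,dt,\qquad \operatorname{osc}_t(g;\eta)=\sup_{\rho_t(H,H')\le\eta}|g(t,H)-g(t,H')|.$$
Let $\mathbb B$ be the Banach space defined by this norm. Put $\nu_n(t,H)=\sqrt n(P_{n,t}(H)-P_t(H))$, $b_n=\sqrt{2\log\log n}$ and $f_{t,H}(x)=\mathbb I[x(t)\in H]$. We use two published facts.

**(F1)** Halfspaces form a Vapnik–Červonenkis class. Hence, for each fixed $t$, the class $\mathcal H$ is $\rho_t$-totally bounded, $G(t,\cdot)$ is almost surely uniformly continuous, and $\lim_{\eta\downarrow0}\limsup_n\mathbb E\operatorname{osc}_t(\nu_n;\eta)=0$. Also, $\mathbb EN_t(\nu_n)^2$ and $\mathbb EN_t(G)^2$ are at most $B^2$, where $B\ge1$ depends only on $J$. See van der Vaart and Wellner [16], Sections 2.5, 2.6 and 2.14.

**(F2)** Let $S_n=\sup_f|\sum_{i\le n}f(X_i)|$, where $f$ ranges over a countable class with $Pf=0$, $|f|\le1$ and $Pf^2\le v^2$. Then, for $p\ge1$ and an absolute constant $C$,
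$$(\mathbb ES_n^p)^{1/p}\le C(\mathbb ES_n+v\sqrt{np}+p).$$
This is Talagrand's inequality in integrated form; see Massart [10].

The first lemma needs no regularity in time. Its proof follows the classical method of finite-dimensional approximation, as in Dudley and Philipp [4].

**Lemma 1.** (a) *$G$ is a tight Borel element of $\mathbb B$. On an extension of the probability space, there are copies $G_n$ of $G$ with $\mathbb E\|\nu_n-G_n\|\to0$.*

(b) *The set $K=\{(t,H)\mapsto P(ff_{t,H}):Pf=0,\ Pf^2\le1\}$ is totally bounded in $\mathbb B$. If functions $\Lambda_n:\mathbb B\to\mathbb R$ have a common Lipschitz constant and converge pointwise to $\Lambda$, then $\limsup_n\Lambda_n(\nu_n/b_n)=\sup_K\Lambda$ almost surely.*

**Proof.** Take increasing finite $\sigma$-fields $\mathcal S_m$ that generate the Borel sets of $L^2$. Write
$$f^m_{t,H}=E_P[f_{t,H}\mid\mathcal S_m]=\sum_Aa_A(t,H)\,\mathbb I_A,$$
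where $A$ ranges over the atoms of positive mass. By martingale convergence and total boundedness,
$$r_m(t)=\sup_H\|f_{t,H}-f^m_{t,H}\|_{L^2(P)}\to0.$$
Hence $\bar r_m=\int_T r_m(t)\,dt\to0$.

Let $\mathbb G$ be the $P$-Brownian bridge, and put
$$\nu_n^m=\sum_A\sqrt n\,(P_n(A)-P(A))\,a_A,\qquad G^m=\sum_A\mathbb G(\mathbb I_A)\,a_A.$$
For each $(t,H)$, the martingale $G^m(t,H)$ converges almost surely to $\mathbb G(f_{t,H})$. Its limit provides the jointly measurable version $G$.

(a) The variable $\nu_n^m(t,H)$ is the conditional expectation of $\nu_n(t,H)$ given the atoms that contain $X_1,\dots,X_n$. If $\mathcal H$ has an $\eta$-net of size $q$ for $\rho_t$, Jensen's inequality gives
$$\mathbb EN_t(\nu_n-\nu_n^m)\le2\,\mathbb E\operatorname{osc}_t(\nu_n;\eta)+q\,r_m(t).$$
Let $n\to\infty$, then $m\to\infty$, then $\eta\downarrow0$. The left side is at most $2B$, so Fatou's lemma and dominated convergence yield
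$$\lim_m\limsup_n\mathbb E\|\nu_n-\nu_n^m\|=0.$$
The same argument gives $\mathbb E\|G-G^m\|\to0$. Thus $G$ is an almost sure limit of finite-dimensional random elements, and it is tight.

For fixed $m$, the coefficients of $\nu_n^m$ converge in law to those of $G^m$ and have bounded second moments. They can therefore be coupled with mean distance tending to zero. Using independent randomization, extend the coupled Gaussian coefficients to a copy $G_{n,m}$ of $G$. Then $\lim_m\limsup_n\mathbb E\|\nu_n-G_{n,m}\|=0$, and a diagonal choice of $m$ proves (a).

(b) The sequence $\sqrt n\|\nu_n-\nu_n^m\|$ is a submartingale. For $p\ge2$, the inequalities of Doob and Minkowski, together with (F2) at each $t$, give
$$\Big(\mathbb E\max_{i\le n}\big(\sqrt i\,\|\nu_i-\nu_i^m\|\big)^p\Big)^{1/p}\le C'(B\sqrt n+\bar r_m\sqrt{np}+p).$$
Take $n=2^j$ and $p=2\log j$. The maximum exceeds $e$ times the right side with probability at most $j^{-2}$. By the Borel–Cantelli lemma,
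$$\limsup_n\|\nu_n-\nu_n^m\|/b_n\le C''\bar r_m\quad\text{almost surely}.$$

By the finite-dimensional law of the iterated logarithm, $\nu_n^m/b_n$ is almost surely bounded, with cluster set $K^m$ defined like $K$ with $f^m_{t,H}$ in place of $f_{t,H}$. The set $K^m$ is compact and within Hausdorff distance $\bar r_m$ of $K$. So $K$ is totally bounded. Since $\Lambda_n\to\Lambda$ uniformly on compact sets, $\limsup_n\Lambda_n(\nu_n^m/b_n)=\sup_{K^m}\Lambda$. Now let $m\to\infty$. $\square$

For $\varepsilon,\delta>0$, define
$$\psi_\varepsilon(t,y;g)=\inf_{y\in H\in\mathcal H}\Big\{g(t,H)+\frac{P_t(H)-D(y;P_t)}{\varepsilon}\Big\},\qquad \iota_\delta(t,y;g)=\inf_{H\in V_\delta(t,y)}g(t,H).$$
Both lie in $[-N_t,N_t]$, where $N_t=N_t(g)$, and both increase as their index decreases. If $2\varepsilon N_t\le\delta$, the expression in braces is at least $N_t$ outside $V_\delta$. Hence
$$\iota_\delta-2N_t\,\mathbb I[2\varepsilon N_t>\delta]\ \le\ \psi_\varepsilon\ \le\ \iota_\delta+\delta/\varepsilon.\tag{A.1}$$
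They therefore have a common limit $\psi_0$, which is the directional derivative found in [2,15].

For $\varepsilon\ge0$, put
$$\Psi_\varepsilon(x;g)=\int_Tw(x,t)\,\psi_\varepsilon(t,x(t);g)\,dt,$$
and define $Y_\delta(x;g)$ in the same way from $\iota_\delta$. We have $1/\bar w\le w\le\bar w$ for $\bar w=3^{|k-1|}$. All these maps are $\bar w$-Lipschitz from $\mathbb B$ to $\ell^\infty(L^2)$ and vanish at $g=0$. In particular, $Z=\Psi_0(\cdot\,;G)$ is tight.

**Lemma 2.** *With $\varepsilon_n=n^{-1/2}$, there are random variables $R_n$, tending to zero in mean and almost surely, such that $\sup_x|Z_n(x)-\Psi_{\varepsilon_n}(x;\nu_n)|\le R_n$.*

**Proof.** By definition,
$$\sqrt n\big(D(y;P_{n,t})-D(y;P_t)\big)=\psi_{\varepsilon_n}(t,y;\nu_n).$$
Expand $s\mapsto s^k$ on $[1/2,3/2]$, and $s\mapsto s^{1/k}$ on its image, to first order. Their second derivatives are bounded, so the inequality holds with $R_n=C_kn^{-1/2}\int_TN_t(\nu_n)^2dt$. By (F2) with $p=8$, we have $\mathbb ER_n^4=O(n^{-2})$, which gives both modes of convergence. $\square$

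Together, the two lemmas give
$$\sup_{x\in L^2}|Z_n(x)-\Psi_{\varepsilon_n}(x;G_n)|\le R_n+\bar w\|\nu_n-G_n\|\to0\quad\text{in mean}.\tag{A.2}$$

**Lemma 3.** *Suppose that $P_t$ gives no mass to hyperplanes. Then $V_0(t,y)$ is the set of minimal halfspaces at $y$. If there is only one, then $\operatorname{diam}V_{\delta_j}(t,y_j)\to0$ whenever $y_j\to y$ and $\delta_j\to0$.*

**Proof.** By dominated convergence, $(y,u)\mapsto H[y,u]$ is $\rho_t$-continuous. Hence $D(\cdot\,;P_t)$ is continuous. Let $H_j\in V_{\delta_j}(t,y_j)$ have inner unit normal $u_j$. Then $H_j\supset H[y_j,u_j]$, and the difference has mass less than $\delta_j$. Along any subsequence with $u_j\to u$, the sets $H_j$ therefore converge to $H[y,u]$, which is minimal. Conversely, rational approximation shows that each minimal halfspace lies in every $\overline{V_\delta(t,y)}$. Both claims follow. $\square$

### A.2. Proof of Theorem 1

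Let $\Lambda_\varepsilon(g)=\sup_{\mathcal X}|\Psi_\varepsilon(x;g)|$. As $\varepsilon\downarrow0$, monotonicity gives
$$\sup_{\mathcal X}\Psi_\varepsilon(x;g)\to\Lambda^+(g):=\sup_{\mathcal X}\Psi_0(x;g).$$
Next, integrate (A.1) against $w$. Let $\varepsilon\downarrow0$ first in the lower bound, and $\delta\downarrow0$ first in the upper bound. This gives
$$-\inf_{\mathcal X}\Psi_\varepsilon(x;g)\to\Lambda^-(g):=\lim_{\delta\downarrow0}\Lambda_\delta^-(g),\qquad\text{where }\Lambda_\delta^-(g)=-\inf_{\mathcal X}Y_\delta(x;g).$$
Thus $\Lambda_\varepsilon\to\Lambda:=\max\{\Lambda^+,\Lambda^-\}$ pointwise on $\mathbb B$. Since $\Lambda_{\varepsilon_n}(G_n)$ has the law of $\Lambda_{\varepsilon_n}(G)$, the theorem follows from (A.2). $\square$

### A.3. Proof of Theorem 2

For $b>0$, we have $\Psi_\varepsilon(x;bg)=b\Psi_{b\varepsilon}(x;g)$. Lemmas 2 and 1(b) show that, almost surely,
$$\limsup_n\ \sup_{\mathcal X}|Z_n|/b_n=\limsup_n\Lambda_{b_n\varepsilon_n}(\nu_n/b_n)=\sup_K\Lambda.$$
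Since $\psi_0\le\sup_{V_\delta}g$, we have $\Lambda^+(g)\le\Lambda^-(-g)$. The set $K$ is symmetric and totally bounded, and the $\Lambda^-_\delta$ have a common Lipschitz constant. Hence
$$\sup_K\Lambda=\sup_K\Lambda^-=\lim_{\delta\downarrow0}\sup_K\Lambda_\delta^-.$$
Because $\mathcal H$ is countable, the infima in $Y_\delta$ are approached by measurable selections. Therefore
$$\sup_K\Lambda_\delta^-=\sup_{x,(H_t)}\ \sup_{Pf=0,\ Pf^2\le1}P\Big(-f\int_Tw(x,t)f_{t,H_t}\,dt\Big).$$
The inner supremum is the standard deviation of the integral. So $\sup_K\Lambda=\sigma(\mathcal X)$, which proves the equality.

For the bounds, write $D_t=D(x(t);P_t)$, $d_t=D_t+1/2$ and $\bar d=FD_J^k(x;P)+1/2$. Minkowski's inequality gives
$$\sigma(\mathcal X)\le\sup_x\int_T(d_t/\bar d)^{k-1}\sqrt{D_t(1-D_t)}\,dt,\qquad\text{where }\int_T(d_t/\bar d)^k\,dt=1.$$
For $k\ge1$, Hölder's inequality bounds this by $1/2$. For $k\le-1$, the inequality $\sqrt{D(1-D)}\le(D+1/2)/\sqrt3$ bounds the integral by $\bar d/\sqrt3\le\sqrt3/2$. $\square$

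### A.4. Proof of Theorem 3

Statement (a) follows from (A.2), because $\Psi_\varepsilon(x;G)\uparrow Z(x)$.

*Part I: Sufficiency of* (U)

If $e_\delta(t,y)\le\eta$, then $\psi_0-\iota_\delta\le\operatorname{osc}_t(G;2\eta)$. Otherwise this difference is at most $2N_t$, where $N_t=N_t(G)$. Let $\omega(\delta)$ be the supremum in (U). By (A.1) and the inequalities of Cauchy–Schwarz and Markov,
$$\frac1{\bar w}\sup_{\mathcal X}|Z(x)-\Psi_\varepsilon(x;G)|\le\int_T\operatorname{osc}_t(G;2\eta)\,dt+2\Big(\frac{\omega(\delta)}\eta\int_TN_t^2\,dt\Big)^{1/2}+2\int_TN_t\,\mathbb I[2\varepsilon N_t>\delta]\,dt.$$
Let $\varepsilon$, $\delta$ and $\eta$ tend to zero in that order. The left side tends to zero almost surely, and (A.2) gives weak convergence to $Z$.

*Part II: A lower bound for the bias*

We claim that for each $a\in(0,1)$ there is $c=c(a,J)>0$ with the following property. If $\delta=\min\{a/4,\varepsilon/2\}$ and $e_\delta(t,y)>a$, then
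$$\mathbb E\big[\psi_0(t,y;G)-\psi_\varepsilon(t,y;G)\big]\ge c.\tag{A.3}$$

Suppress $t$ and write $Q=P_t$. Choose $H\in V_\delta$ at distance more than $a$ from $V_0$. For $M\in V_0$, we have $0\le Q(H)-Q(M)<\delta$, and so $Q(H\setminus M)>a/2$. Thus
$$\operatorname{Cov}\big(G(H)-G(M),G(H)\big)=Q(H\setminus M)-Q(H)\big(Q(H)-Q(M)\big)\ge a/4.$$
The standard deviation of $G(H)$ therefore lies in $(0,1/2]$. Let $\xi$ be $G(H)$ standardized, and put $G'(M)=G(M)-\operatorname{Cov}(G(M),\xi)\,\xi$. Then $G'$ is independent of $\xi$, $\mathbb E\sup_{V_0}|G'|\le2B$, and
$$G(M)-G(H)=G'(M)-\gamma_M\xi\qquad\text{with }\gamma_M\ge a/2.$$

The event $\{\sup_{V_0}|G'|\le4B,\ \xi\le-(8B+2)/a\}$ has probability at least $\Phi(-(8B+2)/a)/2$. On this event, $\psi_0\ge G(H)+1$, whereas $\psi_\varepsilon\le G(H)+1/2$. Since always $\psi_0\ge\psi_\varepsilon$, this proves (A.3).

*Part III: Necessity of* (U)

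Weak convergence to a tight limit is uniform over test functions with a common bound and a common Lipschitz constant ([16], Section 1.12). Apply this to the coordinates $z\mapsto z(x)$, truncated at a fixed level. By (a), the coordinates of the limit have the laws of $Z(x)$. By (A.2), we may replace $Z_n(x)$ by $\Psi_{\varepsilon_n}(x;G)$. Both this variable and $Z(x)$ are dominated by the integrable variable $\bar w\|G\|$, so the truncation can be removed. We obtain
$$\sup_{x\in\mathcal X}\mathbb E\big[Z(x)-\Psi_{\varepsilon_n}(x;G)\big]\to0.$$

If (U) fails, there is $a\in(0,1)$ such that, for every $\delta>0$, some $x\in\mathcal X$ has $\lambda\{t:e_\delta(t,x(t))>a\}>a$. By (A.3), the last supremum is then at least $ac/\bar w$ for every $n$. This is a contradiction.

*Part IV: Gaussian limits*

Always $e_\delta\le\operatorname{diam}V_\delta$, and $\operatorname{diam}V_\delta\le2e_\delta$ when $V_0$ is a singleton. So (D) holds exactly when (U) holds and, for each $x\in\mathcal X$, the set $V_0(t,x(t))$ is a singleton for almost all $t$.

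In the singleton case, let $H_t^j$ be the first member of $V_{1/j}(t,x(t))$ in a fixed enumeration of $\mathcal H$. By linearity and $L^2$-continuity of $\mathbb G$,
$$\int_Tw(x,t)\,G(t,H_t^j)\,dt=\mathbb G\Big(\int_Tw(x,t)f_{t,H_t^j}\,dt\Big).$$
Letting $j\to\infty$ gives $Z(x)=\mathbb G(F_x)$, with $F_x$ understood as an integral in $L^2(P)$.

If instead $V_0$ contains distinct $M$ and $M'$, then $G(t,M)-G(t,M')$ has variance $\rho_t(M,M')>0$, so $\mathbb E\min_{V_0}G<0$. This expectation is never positive. Thus $\mathbb EZ(x)<0$ if $V_0(t,x(t))$ fails to be a singleton on a set of positive measure. $\square$

### A.5. Proof of Theorem 4

Part I proves (a), Parts II and III prove (b), and Part IV proves (c). Part II is a transversality argument. The principle that a generic perturbation limits the number of simultaneous minimizers by the number of free parameters appears in another setting in Bernard and Contreras [1]. Part III uses the standard averaging over subsets from extremal combinatorics.

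*Part I: Failure of convergence*

Let $J=1$ and $\delta\in(0,1)$. Let $q(t)$ be the lower $(1/2-\delta/4)$-quantile of $P_t$. Choose $R$ with $\lambda\{|q|\le R\}\ge1/2$, and set $x=q\,\mathbb I[|q|\le R]\in L^2$. For almost every $t$ with $|q(t)|\le R$, the set $V_0$ consists of $(-\infty,q(t)]$. The half-line $[q(t),\infty)$ lies in $\overline{V_\delta}$, at distance $1$ from it. So $\int e_\delta(t,x(t))\,dt\ge1/2$, and (U) fails.

In the normal case, take $x=\mu+c$ with a constant $c>0$. For almost every $t$, the minimal halfspace is unique, and its mass tends to $1/2$ as $c\downarrow0$. For fixed $\delta$, the opposite halfspace therefore eventually lies in $\overline{V_\delta}$. Hence $\int e_\delta(t,x(t))\,dt\to1$ as $c\downarrow0$, and (U) fails again. Theorem 3(b) gives (a).

*Part II: Too many ties cannot occur together*

Let $J\ge2$. If $\Sigma_t$ is nonsingular and $u^\top\Sigma_tu=1$, then $P_t^\theta(H[y,u])$ is proportional to
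$$\sum_l\theta_l\,\Phi\big(u\cdot(\mu_l(t)-y)\big).\tag{A.4}$$
Call $y$ a *tie at $t$* if (A.4) has at least two minimizers on this ellipsoid.

**Lemma 4.** *Fix $s\in[0,1]^m$ with distinct coordinates. Let $I_0,\dots,I_m$ be $J$-element subsets of $\{1,\dots,m\}$, any two of which share at most one element, and suppose that every $\Sigma_{s_{I_i}}$ is nonsingular. For almost every $\theta$, there is no $y\in\mathbb R^m$ such that $y_{I_i}$ is a tie at $s_{I_i}$ for all $i=0,\dots,m$.*

**Proof.** The points $a_l=\mu_l(s)$ are dense in $[-r,r]^m$. Regard the $i$th ellipsoid $E_i$ as a set of vectors in $\mathbb R^m$ supported on $I_i$, and put
$$F_i(y,u;\theta)=\sum_l\theta_l\,\Phi\big(u\cdot(a_l-y)\big),\qquad u\in E_i.$$

*Localization.* A point $y$ with all these ties gives distinct minimizers $u_i,u_i'\in E_i$ for each $i$. Call $i$ *oblique* if $u_i$ has at least two nonzero coordinates, and *axial* otherwise. There are finitely many choices for the axial indices and their vectors $u_i$, so we fix one.

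A *configuration* consists of $y$ and the pairs $(u_i,u_i')$ for oblique $i$. We say that $\theta$ *realizes* it if all these vectors, and the fixed axial ones, minimize the corresponding functions $F_i(y,\cdot\,;\theta)$. The space of configurations is separable and metrizable, so every open cover has a countable subcover. It therefore suffices to show that each configuration has a neighbourhood in which, for almost every $\theta$, no configuration is realized.

Fix a configuration $(y^\circ,(u_i,u_i'))$ and a small $\eta>0$. For oblique $i$, let $B_i$ and $B_i'$ be the closed $\eta$-neighbourhoods of $u_i$ and $u_i'$ in $E_i$. Define
$$\Gamma_i(y;\theta)=\min_{u\in B_i}F_i(y,u;\theta)-\min_{u\in B_i'}F_i(y,u;\theta),$$
$$\varphi_i(a)=\Phi\big(u_i\cdot(a-y^\circ)\big)-\Phi\big(u_i'\cdot(a-y^\circ)\big).$$

For axial $i$, the vector $u_i$ is a multiple of a coordinate vector $\mathbf e_p$. Choose $q\in I_i\setminus\{p\}$, and choose $\beta$ so that $v_i=\mathbf e_q-\beta\mathbf e_p$ is tangent to $E_i$ at $u_i$. Define
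$$\Gamma_i(y;\theta)=\sum_l\theta_l\ v_i\cdot(a_l-y)\ \Phi'\big(u_i\cdot(a_l-y)\big),$$
$$\varphi_i(a)=v_i\cdot(a-y^\circ)\ \Phi'\big(u_i\cdot(a-y^\circ)\big).$$

If $\theta$ realizes a configuration within $\eta$ of the fixed one, then $\Gamma(y;\theta)=0\in\mathbb R^{m+1}$ at its point $y$. For oblique $i$, this holds because both minima are global. For axial $i$, it is the first-order condition at $u_i$.

*Independence of the equations.* For each $i$, there are distinct $p,q\in I_i$ with $\partial_p\partial_q\varphi_i\not\equiv0$. To see this, write $z=a-y^\circ$ and drop the index $i$. In the axial case, the derivative is $u_p\Phi''(u_pz_p)$. In the oblique case, choose $p,q$ with $u_pu_q\ne0$. The derivative is
$$u_pu_q\,\Phi''(u\cdot z)-u'_pu'_q\,\Phi''(u'\cdot z).$$
The function $\Phi''$ is odd and vanishes only at zero. If $u'=-u$, the derivative equals $2u_pu_q\Phi''(u\cdot z)$. Otherwise $u$ and $u'$ are linearly independent, and the derivative is nonzero at any $z$ with $u'\cdot z=0\ne u\cdot z$.

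The same operator $\partial_p\partial_q$ annihilates every other $\varphi_j$, because $\{p,q\}\not\subset I_j$. Thus $\varphi_0,\dots,\varphi_m$ are linearly independent. They are real analytic, so they remain independent on $[-r,r]^m$. By density of the $a_l$, there is a set $\mathcal L$ of $m+1$ indices for which the matrix $A=(\varphi_i(a_l))_{0\le i\le m,\ l\in\mathcal L}$ is invertible.

*Dimension count.* Let $\theta$ and $\theta'$ agree outside $\mathcal L$. Uniformly in $|y-y^\circ|\le\eta$,
$$\big|\Gamma(y;\theta)-\Gamma(y;\theta')-A(\theta_{\mathcal L}-\theta'_{\mathcal L})\big|\le o(1)\,|\theta_{\mathcal L}-\theta'_{\mathcal L}|\qquad\text{as }\eta\downarrow0,$$
where $o(1)$ does not depend on $\theta$ or $\theta'$. For axial coordinates, this follows from continuity of finitely many coefficients. For oblique coordinates, the difference $F_i(y,u;\theta)-F_i(y,u;\theta')$ is, uniformly on $B_i$, within the stated error of its value at $(y^\circ,u_i)$. The same then holds for the difference of the minima over $B_i$, and likewise for $B_i'$.

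Fix $\eta$ so small that
$$|\Gamma(y;\theta)-\Gamma(y;\theta')|\ge c\,|\theta_{\mathcal L}-\theta'_{\mathcal L}|$$
for some $c>0$. Condition on the summable weights outside $\mathcal L$, and restrict $\theta_{\mathcal L}$ to a bounded set. Then $\Gamma$ is Lipschitz in $y$ on $\{|y-y^\circ|\le\eta\}$, with a constant $C$ independent of $\theta_{\mathcal L}$. If $\Gamma(y;\theta)=\Gamma(y';\theta')=0$, it follows that
$$c\,|\theta_{\mathcal L}-\theta'_{\mathcal L}|\le|\Gamma(y;\theta')-\Gamma(y';\theta')|\le C|y-y'|.$$
The vectors $\theta_{\mathcal L}\in\mathbb R^{m+1}$ for which $\Gamma$ has a zero thus form a Lipschitz image of a subset of $\mathbb R^m$. This image is Lebesgue null. Since the weights are independent and have densities, the lemma follows. $\square$

*Part III: From finitely many times to all functions*

Fix $m\ge J$. Projections of Borel sets are measurable after completion, which covers the events and the suprema over $y$ used below. By Fubini's theorem, for almost every $\theta$, the conclusion of Lemma 4 holds for almost every $s\in[0,1]^m$ and all admissible families $I_0,\dots,I_m$. Fix such $\theta$ and $s$, with every $\Sigma_{s_I}$ nonsingular.

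Given $y\in\mathbb R^m$, call a $J$-element set $I$ *tied* if $y_I$ is a tie at $s_I$. Choose a maximal family of tied sets that pairwise share at most one element. It has at most $m$ members, and every tied set shares two elements with one of them. The proportion of tied sets is therefore at most
$$m\binom J2\binom{m-2}{J-2}\Big/\binom mJ\le\frac{J^4}m.\tag{A.5}$$

Define
$$A_\delta(s)=\sup_{y\in\mathbb R^m}\binom mJ^{-1}\sum_{|I|=J}\operatorname{diam}V_\delta(s_I,y_I).$$
We claim that $\lim_{\delta\downarrow0}A_\delta(s)\le J^4/m$. Take $\delta_j\downarrow0$ and any $y^j\in\mathbb R^m$. Pass to a subsequence on which each coordinate converges in $[-\infty,\infty]$. Let $y$ consist of the finite limits, with $0$ in place of the infinite ones.

If $I$ contains a coordinate with an infinite limit, then $D(y_I^j;P_{s_I})\to0$, and
$$\operatorname{diam}V_{\delta_j}(s_I,y_I^j)\le2\big(D(y_I^j;P_{s_I})+\delta_j\big)\to0.$$
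If $I$ contains no such coordinate and is not tied for $y$, the diameter tends to zero by Lemma 3. All diameters are at most $1$, so (A.5) proves the claim.

When $s$ is uniform on $[0,1]^m$, each $s_I$ is uniform on $T$. Thus, for every $x\in L^2$,
$$\int_T\operatorname{diam}V_\delta(t,x(t))\,dt=\int_{[0,1]^m}\binom mJ^{-1}\sum_{|I|=J}\operatorname{diam}V_\delta(s_I,x(s_I))\,ds\le\int_{[0,1]^m}A_\delta(s)\,ds.$$
The right side does not depend on $x$. By dominated convergence, the limit in (D) is at most $J^4/m$. For almost every $\theta$, this holds for all $m$, so (D) follows. Theorem 3(c) now gives (b).

*Part IV: Genericity*

Let $\kappa_J(P)$ be the limit in (D) for $\mathcal X=L^2$. Let $\beta_J(P)=\int_T\sup_HP_t(\partial H)\,dt$, where the supremum is over all closed halfspaces. Let $\mathcal M$ be the set of mixtures as in Section 4 for which $W$ is a positive multiple of Brownian motion and $\kappa_J=0$ for all $J\ge2$.

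The set $\mathcal M$ is dense in $\mathcal P(L^2)$. Indeed, the measures $\sum_{l\le N}p_l\delta_{\mu_l}$ with continuous $\mu_l$ are dense. Given one of them, extend $\mu_1,\dots,\mu_N$ to a dense sequence in a ball of $C[0,1]$, and put $p_l=0$ for $l>N$. Take $\theta_l$ uniform on $[p_l,p_l+\varepsilon2^{-l}]$, and let $W$ be $\varepsilon$ times Brownian motion. By (b), almost every resulting mixture lies in $\mathcal M$. These mixtures approach the given measure as $\varepsilon\downarrow0$.

Next, suppose that $P^j\to P\in\mathcal M$ weakly. By Skorokhod's theorem, we may take $X^j\sim P^j$ and $X\sim P$ with $X^j\to X$ almost surely in $L^2$. Put
$$\tau_j(t)=\sup_H\mathbb P\big(\mathbb I[X^j(t)\in H]\ne\mathbb I[X(t)\in H]\big).$$
The supremum is the same over $\mathcal H$ and over all closed halfspaces. For $\eta>0$,
$$\tau_j(t)\le\mathbb P(|X^j(t)-X(t)|>\eta)+\sup_HP_t\{z:\operatorname{dist}(z,\partial H)\le\eta\}.$$
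The integral of the first term tends to zero as $j\to\infty$. The second term tends to zero as $\eta\downarrow0$ whenever $\Sigma_t$ is nonsingular. Hence $\int_T\tau_j(t)\,dt\to0$.

If $\tau_j(t)\le\delta$, the set $V_\delta$ for $P^j$ is contained in the set $V_{3\delta}$ for $P$. Moreover, the two metrics differ by at most $2\delta$ on $\mathcal H$. Therefore
$$\kappa_J(P^j)\le\sup_x\int_T\operatorname{diam}V_{3\delta}(t,x(t))\,dt+2\delta+\lambda\{\tau_j>\delta\},$$
where the integral refers to $P$. Letting $j\to\infty$ and then $\delta\downarrow0$ gives $\kappa_J(P^j)\to0$. A hyperplane is the intersection of two closed halfspaces, so also $\beta_J(P^j)\le2\int_T\tau_j(t)\,dt\to0$.

It follows that
$$\bigcap_{J\ge2}\ \bigcap_{i\ge1}\operatorname{int}\{P:\kappa_J(P)+\beta_J(P)<1/i\}$$
is a $G_\delta$ set containing $\mathcal M$, and so it is dense. Its members satisfy (D) and (S) for every $J\ge2$. Condition (S) for $J=2$ implies (S) for $J=1$. Theorem 3(c) and part (a) complete the proof. $\square$
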